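\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry}

\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Hidden features under dependent weights]{When Does a Wide Bayesian Neural Network with Dependent Weights Learn Its Hidden Features?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow neural network with dependent weights converges, as its width grows, to a Gaussian mixture whose random covariance is built from a Poisson family of hidden features. Apollonio, Franzina and Torrisi \cite{AFT} computed the posterior law of this covariance given finitely many data. We ask whether that posterior finds the features when the data are generated by the model and the inputs fill a bounded open set. For the usual analytic activation functions we prove that it finds all of them or none, and we give an integral test, valid for every L\'evy measure, which decides between the two cases. In the second case the posterior of the leading nodes stays equivalent to their prior. Under the horseshoe prior the features are found for GELU and erf, and are not found for tanh, logistic, softplus and SiLU. Under the beta prior they are found for all six. When the variances have a positive drift and satisfy a mild moment condition, the tanh mixture is even equivalent to the Gaussian process limit.
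\end{abstract}

{\scriptsize
\noindent{\em Keywords }{ Bayesian Analysis; Equivalence of Measures; Gaussian Mixture; Neural Networks; Quasi-analyticity}

\noindent{\em 2020 Mathematics Subject Classification }{ 60G30; 62F15, 68T07, 30D60}
}

\section{Introduction}

The output of a shallow neural network is a linear combination of functions $x\mapsto\sigma(w^\top x+b)$, one for each hidden node. The pairs $(w,b)$ are the hidden features of the network. The ability to infer them from data is what separates a neural network from a method with a fixed kernel.

\paragraph{Overview.} Under a Gaussian prior a wide network approaches a Gaussian process, and no single node leaves a trace in the limit \cite{Neal}. To remedy this, Lee et al.\ \cite{LAJLYC} give the weights leaving a node a common random variance. The limit is then a Gaussian mixture, described by a drift $a\geq0$ and a L\'evy measure $\rho$. If $\rho\neq0$, some nodes keep a macroscopic weight, and these are interpreted in \cite{LAJLYC} as hidden features. Apollonio, Franzina and Torrisi \cite[Theorem 3 and Remark 2]{AFT} showed that, given $d$ observations and a Gaussian likelihood, the limit remains a Gaussian mixture, whose covariance follows an explicit tilted law $\Sm$. Dependence of the kernel on the data has also been established for stable weights \cite{LB} and at the scale of large deviations \cite{PTZ}. These results concern a fixed dataset. They show that the data move the law of the features, but not that the data eventually determine them.

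The literature on identifiability does not settle the matter. Finite tanh networks are determined by their output up to symmetries \cite{Suss,Feff,VB}, whereas networks with a continuum of nodes have an infinite-dimensional null space \cite{SII}. The limit in \cite{LAJLYC} lies in between, since it has countably many nodes, placed at random. There is a classical precedent for what may happen in such a case. A series $\sum_jc_j/(z-z_j)$ with summable coefficients can vanish on an open set \cite{Wolff}, unless the coefficients decay fast enough \cite{Sib}.

\paragraph{Our contribution.} We determine what $\Sm$ learns about the features as $d\to\infty$, when the inputs fill a bounded open set. For tanh the answer reads as follows. Let $\Vc(u)$, defined in \eqref{eq:V}, measure the variance that is left after the $u$ largest nodes are removed. By Theorem~\ref{thm:main}, the features are recovered exactly if
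\[
\int^\infty\frac{\log^+\log^+(1/\Vc(u))}{u\,(\log u)^{3/2}}\,\dd u=\infty .
\]
Otherwise none of them is recovered, and the limiting posterior of the nodes above any fixed size has the same null sets as their prior. No regularity of $\rho$ is assumed. The second case includes the horseshoe prior, which is Model 2 of \cite{AFT}.

Theorem~\ref{thm:gauss} goes further when $a>0$. Under a logarithmic moment condition on the small nodes, the law of the mixture is equivalent to that of the Gaussian process which it was designed to replace. For a fixed target, such as a single neuron or a polynomial, we compute the limit of $\Sm$ and find that it too is equivalent to the prior.

The main step is Proposition~\ref{prop:rkhs}: when the integral converges, every neuron lies in the reproducing kernel Hilbert space generated by the small nodes. It can be seen as an infinite-dimensional counterpart of the invertibility theorems of \cite{AFT}, by which the nodes span all functions on a finite set of inputs. The closest result we know for smooth activations is \cite{HS}, where the space of the deterministic Gaussian kernel on a sphere is shown to contain the polynomials and to lie in every Sobolev space. Equivalence of measures is the standard obstruction to learning a covariance from a bounded domain in spatial statistics \cite{Stein}. We are not aware of an earlier result of this kind for the present model.

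\paragraph{Plan of the paper.} Section~\ref{sec:model} describes the model and Section~\ref{sec:prel} collects the tools. Section~\ref{sec:main} states the two theorems and derives them from four propositions, which are proved in Sections~\ref{sec:div} and~\ref{sec:conv}. Section~\ref{sec:ex} applies the test to specific activation functions and priors.

\section{Neural networks}\label{sec:model}

Two measures are equivalent if they have the same null sets. We write $\Pm_X$ for the law of $X$ under $\Pm$, $\|\cdot\|$ for the Euclidean norm, and $\widehat g(\eta):=\int g(z)e^{-\ii\eta z}\dd z$. The letters $C,c$ denote positive constants which may change from line to line.

\subsection{The infinite-width limit under the prior}

Fix the input dimension $n_0\geq2$, the output dimension $n_2\geq1$ and constants $C_B,C_W>0$. Put $p:=n_0+1$. For $\theta=(w,b)\in\R^{p}$ let $\phi_\theta(x):=\sigma(w^\top x+b)$. Let $\mu$ be the centered Gaussian law on $\R^p$ with covariance $\mathrm{diag}(C_W/n_0,\ldots,C_W/n_0,C_B)$. The shallow network of \cite{LAJLYC,AFT} is
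\[
Z(x)=B+\sum_{j=1}^{n_1}\sqrt{V_{n_1,j}}\,N_j\,\phi_{\theta_j}(x).
\]
Here $B\sim\mathcal N_{n_2}(0,C_B\mathbf{Id})$, $N_j\sim\mathcal N_{n_2}(0,C_W\mathbf{Id})$, $\theta_j\sim\mu$, the $V_{n_1,j}\geq0$ are identically distributed, and all these variables are independent. One assumes that $\sum_jV_{n_1,j}$ converges in law, as $n_1\to\infty$, to the infinitely divisible law with drift $a\geq0$ and L\'evy measure $\rho$ on $(0,\infty)$, where $\int\min\{1,t\}\rho(\dd t)<\infty$.

By \cite[Theorem 16]{LAJLYC}, the finite-dimensional laws of $Z$ converge to those of the following process $G$. Let $\bar\rho(t):=\rho((t,\infty))$ and $\bar\rho^{-1}(u):=\inf\{t>0:\bar\rho(t)\leq u\}$. Let $T_j:=\bar\rho^{-1}(\Gamma_j)$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process. The positive $T_j$ form a Poisson process with mean measure $\rho$. Set
\[
M:=a\mu+\sum_{j\geq1}T_j\delta_{\theta_j},\qquad
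K(x,x'):=C_B+C_W\int\phi_\theta(x)\phi_\theta(x')M(\dd\theta),
\]
and define $K^0$ like $K$, with $a\mu$ in place of $M$. Then
\[
G:=G^0+\sum_{j\geq1}\sqrt{T_j}\,N_j\,\phi_{\theta_j},
\]
where the coordinates of $G^0$ are i.i.d.\ centered Gaussian processes with covariance $K^0$, and $G^0$, $\{\Gamma_j\}$, $\{N_j\}$, $\{\theta_j\}$ are independent. We denote the prior probability by $\Pm$.

Given $M$, the coordinates of $G$ are i.i.d.\ centered Gaussian processes with covariance $K$. Since $\sum_jT_j<\infty$, conditioning on $\{T_j\}$ shows that, for small $c>0$,
\begin{equation}\label{eq:expmom}
\int e^{c\|\theta\|^2}M(\dd\theta)<\infty\quad\text{a.s.}
\end{equation}
For $\eps>0$ we separate the large nodes from the rest:
\[
M^{>\eps}:=\sum_{T_j>\eps}T_j\delta_{\theta_j},\qquad G^{>\eps}:=\sum_{T_j>\eps}\sqrt{T_j}N_j\phi_{\theta_j},
\]
$M^{\leq\eps}:=M-M^{>\eps}$ and $G^{\leq\eps}:=G-G^{>\eps}$. The two displayed sums have finitely many terms. The pair $(M^{\leq\eps},G^{\leq\eps})$ is independent of $(M^{>\eps},G^{>\eps})$, and it follows the model with parameters $(a,\rho|_{(0,\eps]})$.

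\subsection{The posterior of the hidden features}

Throughout, $U\subset\R^{n_0}$ is a non-empty bounded open set and $x(1),x(2),\ldots$ is a dense sequence in $U$. The responses are $y(i)=G(x(i))+E(i)$, with independent errors $E(i)\sim\mathcal N_{n_2}(0,\frac12\mathbf{Id})$. This is the likelihood of \cite{AFT}. Let $\Sm_d$ be the conditional law of $M$ given $\mathbf y=(y(1)\ldots y(d))$. With $\mathbf K:=(K(x(i),x(i')))_{i,i'\leq d}$, Bayes' formula gives
\begin{equation}\label{eq:Sd}
\dd\Sm_d\propto\frac{\exp\big(-\mathrm{Tr}(\mathbf y(\mathbf{Id}_d+2\mathbf K)^{-1}\mathbf y^\top)\big)}{\det(\mathbf{Id}_d+2\mathbf K)^{n_2/2}}\,\dd\Pm_M .
\end{equation}
Up to a factor depending only on $\mathbf y$, this is the density which defines $\Sm$ in \cite[Theorem~3]{AFT}. Let $\Sm_\infty$ be the conditional law of $M$ given $Y:=(y(i))_{i\geq1}$. By martingale convergence, $\Sm_d\to\Sm_\infty$ weakly, a.s.

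The hidden features are the atoms of $M$. Since $\theta$ and $-\theta$ cannot be distinguished when $\sigma$ is odd, we record them up to sign:
\[
\At(M):=\{\pm\theta:\ M(\{\theta\})>0\}.
\]

\subsection{Activation functions}

We assume throughout that $\sigma\in C^\infty(\R)$, that $\sigma''$ is even or odd, and that for some $A\geq1$ and $q\geq1$
\begin{gather}
|\sigma^{(k+2)}(z)|\leq A^{k+1}k!\,(1+|z|)^{-k-2}\quad\text{for all $k\geq0$, $z\in\R$},\label{eq:A1}\\
|\widehat{\sigma''}(\eta)|\leq Ae^{-|\eta|^q/A}\ \text{ for all $\eta\in\R$},\qquad
|\widehat{\sigma''}(\eta)|\geq e^{-A|\eta|^q}\ \text{ for $|\eta|\geq A$}.\label{eq:A2}
\end{gather}
As checked in Section~\ref{sec:ex}, this holds with $q=1$ for tanh, logistic, softplus, SiLU and arctan, and with $q=2$ for erf and GELU. By \eqref{eq:expmom} and \eqref{eq:A1} the kernel $K$ is smooth, and we work with the smooth version of $G$.

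\section{Preliminaries}\label{sec:prel}

\subsection{Reproducing kernel Hilbert spaces}

The letter $\nu$ always denotes a real signed measure with finite support in $U$. We set
\[
F_\nu(\theta):=\int\phi_\theta\,\dd\nu,\qquad \check\nu(\xi):=\int e^{\ii\xi^\top x}\nu(\dd x).
\]
Let $\Hc_M$ be the reproducing kernel Hilbert space on $U$ of the kernel $\int\phi_\theta(x)\phi_\theta(x')M(\dd\theta)$. A function $g$ belongs to $\Hc_M$ if and only if
\begin{equation}\label{eq:dual}
\|g\|_{\Hc_M}=\sup\Big\{\Big|\int g\,\dd\nu\Big|:\ \|F_\nu\|_{L^2(M)}\leq1\Big\}
\end{equation}
is finite. The space $\Hc_M$ embeds continuously in the space of $K$. By the Cameron--Martin theorem \cite[Section 2.4]{Bog}, translating a centered Gaussian process by an element of its reproducing kernel Hilbert space yields an equivalent law.

\subsection{Two facts from analysis}\label{ss:analysis}

The first is the theorem of Levinson and Beurling \cite[Chapter VII]{Koosis}. If $h\in L^1(\R)$ satisfies
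\begin{equation}\label{eq:LB}
\int_1^\infty\log\Big(\int_t^\infty|h(\xi)|\dd\xi\Big)\frac{\dd t}{t^2}=-\infty
\end{equation}
and $\widehat h$ vanishes on a non-empty open interval, then $h=0$.

The second is Bernstein's bound. For $R\geq1$ let $Q_R:=[-R,R]^p$. Let $P_nF$ be the Chebyshev series of $F$ on $Q_R$, truncated at degree $n$ in each variable. If $F$ is holomorphic and bounded by $1$ on $\{\mathrm{Re}\,\theta\in Q_{2R},\ \|\mathrm{Im}\,\theta\|<\tau\}$, then
\begin{equation}\label{eq:bern}
\sup_{Q_R}|F-P_nF|\leq CR^pe^{-cn/R},
\end{equation}
where $C,c$ depend only on $p$ and $\tau$. Indeed, this region contains a product of Bernstein ellipses of parameter $e^{c/R}$, so the coefficient of index $\alpha$ is at most $2^pe^{-c(\alpha_1+\cdots+\alpha_p)/R}$ in modulus.

\subsection{The residual variance}

For $u>0$ and $R\geq1$ define
\begin{equation}\label{eq:V}
\Vc(u):=a+\int_u^\infty\bar\rho^{-1}(s)\,\dd s,\qquad
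\Lambda(R):=R^2+\log^+\frac1{\Vc(e^{R^2})}\in[1,\infty].
\end{equation}
The function $\Vc$ is finite and non-increasing, and $\Lambda$ is non-decreasing. Almost surely $j/2\leq\Gamma_j\leq2j$ for large $j$. Comparing sums with integrals, we get, a.s.\ for all large integers $J$,
\begin{equation}\label{eq:resid}
\tfrac12\Vc(2J)\leq a+\sum_{j\geq J}T_j\leq2\Vc(J/3).
\end{equation}
Our test integral, and the weight which goes with it, are
\[
\Ic:=\int_1^\infty\Big(\int_1^{\Lambda(R)}\frac{\dd u}{u^{1/q}}\Big)\frac{\dd R}{R^2},\qquad
\omega(t):=\sup_{R\geq1}\min\{(t/R)^q,\Lambda(R)\},\quad t\geq0 .
\]
The weight balances two effects. A node with $\|w\|\approx R$ has amplitude roughly $e^{-(t/R)^q}$ at frequency $t$, and such nodes have total variance roughly $e^{-\Lambda(R)}$.

\begin{lem}\label{le:omega}
The function $\omega$ is non-decreasing, $\omega(2t)\leq2^q\omega(t)$, and $t^{2/3}\leq\omega(t)\leq t^q$ for $t\geq1$. Moreover,
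\begin{equation}\label{eq:max}
\omega(t)\leq\max\{(t/R)^q,\Lambda(R)\}\quad\text{for all $t\geq0$, $R\geq1$},
\end{equation}
and $\int_1^\infty\omega(t)t^{-2}\dd t=1+\Ic$. If $\Ic<\infty$, then $\omega(t)=o(t)$ as $t\to\infty$ and $\Lambda(R)\leq e^{\Ic R}$.
\end{lem}

\begin{proof}
The choice $R=t^{1/3}$ gives $\omega(t)\geq t^{2/3}$. The other claims up to \eqref{eq:max} follow from the definition, because $(t/R)^q$ is non-increasing in $R$ and $\Lambda$ is non-decreasing. For $u\geq1$ let $R_u:=\inf\{R\geq1:\Lambda(R)>u\}$. Then $\omega(t)>u$ if and only if $t>u^{1/q}R_u$. By Tonelli's theorem,
\[
\int_1^\infty\frac{\omega(t)-1}{t^2}\dd t=\int_1^\infty\frac{\dd u}{u^{1/q}R_u}=\Ic .
\]
Finally, $\omega(t)/t\leq\int_t^\infty\omega(s)s^{-2}\dd s$ and $R^{-1}\log\Lambda(R)\leq\int_R^\infty s^{-2}\log\Lambda(s)\dd s\leq\Ic$.
\end{proof}

\section{The infinite-data limit under the posterior}\label{sec:main}

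We can now state the main result.

\begin{thm}\label{thm:main}
Let $a\geq0$ and let $\rho$ be any L\'evy measure as in Section~\ref{sec:model}.

\noindent$(i)$ If $\Ic=\infty$, then a.s.
\[
\Sm_\infty\big(\{M':\ \At(M')=\At(M)\}\big)=1 .
\]
$(ii)$ If $\Ic<\infty$, then a.s.
\[
\Sm_\infty\big(\{M':\ \At(M')\cap\At(M)=\emptyset\}\big)=1 .
\]
More precisely, for every $\eps>0$, a.s.\ the law of $M^{>\eps}$ under $\Sm_d$ converges in total variation to its law under $\Sm_\infty$, and the latter is equivalent to its prior law. Furthermore, $G|_U$ and $G^{\leq\eps}|_U$ have equivalent laws.
\end{thm}

Since $\Lambda(R)\geq R^2$, we always have $\Ic=\infty$ when $q\geq2$. If $q<2$ and $a>0$, then $\Lambda(R)=R^2+O(1)$ and $\Ic<\infty$. In this case all the nodes can be removed at once. Let $\Hc_0$ be the space of $\R^{n_2}$-valued functions on $U$ whose coordinates lie in the reproducing kernel Hilbert space of $K^0$, with the product Hilbert norm.

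\begin{thm}\label{thm:gauss}
Assume $q<2$, $a>0$ and $\int_{(0,1)}t\,(\log(1/t))^{3p/2}\rho(\dd t)<\infty$.

\noindent$(i)$ The law of $G|_U$ is equivalent to the Gaussian law of $G^0|_U$. Almost surely, $\Sm_d\to\Sm_\infty$ in total variation and $\Sm_\infty$ is equivalent to $\Pm_M$.

\noindent$(ii)$ Let $f\in\Hc_0$; for instance, $f$ may be any finite network with activation $\sigma$, or any polynomial. Define $\Sm_d$ by \eqref{eq:Sd} with $y(i):=f(x(i))$. Then $\Sm_d$ converges in total variation to the law $\Sm^f$ given by
\[
\dd\Sm^f\propto\E\Big[\exp\Big(-\frac12\Big\|f-\sum_{j\geq1}\sqrt{T_j}N_j\phi_{\theta_j}\Big\|_{\Hc_0}^2\Big)\,\Big|\,M\Big]\dd\Pm_M ,
\]
and $\Sm^f$ is equivalent to $\Pm_M$.
\end{thm}

\begin{remark}
In case $(ii)$ of Theorem~\ref{thm:main}, the models $(a,\rho)$ and $(a,\rho|_{(0,\eps]})$ give equivalent laws to $Y$. By the Blackwell--Dubins theorem \cite{BD}, their predictive laws for $(y(i))_{i>d}$ merge in total variation as $d\to\infty$, a.s. Thus forbidding all variances above $\eps$, and with them the heavy tail of $\rho$, has asymptotically no effect on prediction.
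\end{remark}

\begin{remark}
The failure in $(ii)$ is not caused by the noise, since the proof allows $G|_U$ to be observed exactly. It does require a restriction on the inputs. If they are dense in $\R^{n_0}$, the proof of $(i)$ needs only Proposition~\ref{prop:rec} below, and so applies to all $(a,\rho)$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main}$(ii)$ uses neither $n_0\geq2$ nor the density of the inputs. It therefore covers any one infinitely wide hidden layer of a deep network whose other layers are finite. Given the layers below it, such a layer is a shallow network with bounded inputs, whose features are the Gaussian factors of the incoming weights and the biases. The layers above apply an independent random map to its output. We do not treat several infinitely wide layers, nor the ReLU activation. Note also that equivalence is a qualitative statement, and the posterior density may be far from constant.
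\end{remark}

The theorems rest on four propositions and a lemma. The lemma is proved at the end of this section.

\begin{prop}\label{prop:cont}
Assume $\Ic=\infty$. Let $G'$ have the law of $G$ and be defined on the same probability space. If $G=G'$ on $U$ a.s., then $G=G'$ on $\R^{n_0}$ a.s.
\end{prop}

\begin{prop}\label{prop:rec}
Let $(M,G)$ and $(M',G')$ come from two copies of the model, coupled in any way. If $G=G'$ on $\R^{n_0}$ a.s., then $\At(M)=\At(M')$ a.s.
\end{prop}

\begin{prop}\label{prop:rkhs}
Assume $\Ic<\infty$. Almost surely, $\Hc_M$ contains all polynomials and all the functions $\phi_\theta$, $\theta\in\R^p$.
\end{prop}

\begin{prop}\label{prop:weak}
If $q<2$, then for $0<t\leq1/2$
\[
\int\min\{1,t\|\phi_\theta\|^2_{\Hc_\mu}\}\,\mu(\dd\theta)\leq Ct\,(\log(1/t))^{3p/2}.
\]
\end{prop}

\begin{lem}\label{le:equiv}
Let $X$ be $M$ or $M^{>\eps}$. Suppose that the conditional law of $G|_U$ given $X$ is a.s.\ equivalent to a fixed law $P^*$. Then the law of $G|_U$ is equivalent to $P^*$. Moreover, a.s., $(\Sm_d)_X\to(\Sm_\infty)_X$ in total variation and $(\Sm_\infty)_X$ is equivalent to $\Pm_X$.
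\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
$(i)$ For $x\in U$ choose distinct indices $i_k$ with $x(i_k)\to x$. By continuity and the law of large numbers, the averages of the $y(i_k)$ converge to $G(x)$ a.s. Hence $G|_U$ is a.s.\ a function of $Y$. Draw a second copy of all the variables of the model from their conditional law given $Y$, conditionally independently of the first. Then $G'=G$ on $U$ a.s. Propositions~\ref{prop:cont} and~\ref{prop:rec} give $\At(M')=\At(M)$ a.s. This is the claim, because the law of $M'$ given $(M,Y)$ is $\Sm_\infty$.

$(ii)$ The residual variance of the model $(a,\rho|_{(0,\eps]})$ is $u\mapsto\Vc(u+\bar\rho(\eps))$. Its function $\Lambda$ is therefore at most $\Lambda(2R)$ for large $R$, and its test integral is finite. Let $g$ be a fixed finite linear combination of the $\phi_\theta$, with coefficients in $\R^{n_2}$. By Proposition~\ref{prop:rkhs} and the Cameron--Martin theorem, $(g+G^{\leq\eps})|_U$ and $G^{\leq\eps}|_U$ a.s.\ have equivalent conditional laws given $M^{\leq\eps}$. Their unconditional laws are then equivalent too.

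Let $P^*$ be the law of $G^{\leq\eps}|_U$. By independence, the law of $G|_U$ given $(M^{>\eps},G^{>\eps})$ is equivalent to $P^*$, and hence so is its law given $M^{>\eps}$. Lemma~\ref{le:equiv} yields the last two sentences of $(ii)$. Finally, the prior probability that $M^{>\eps}$ has an atom in a given countable set is zero. So a.s.\ the same is true under $\Sm_\infty$, for all countable sets and all $\eps=1/k$. Applying this to the set $\At(M)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
By Proposition~\ref{prop:weak} and Campbell's formula, the sum $\sum_j\min\{1,T_j\|\phi_{\theta_j}\|^2_{\Hc_\mu}\}$ has finite mean. Hence $\sum_jT_j\|\phi_{\theta_j}\|_{\Hc_\mu}^2<\infty$ a.s. Since $a>0$, the space $\Hc_\mu^{n_2}$ embeds continuously in $\Hc_0$. Thus $\Xi:=\sum_j\sqrt{T_j}N_j\phi_{\theta_j}$ converges a.s.\ in $\Hc_0$. Now $G=G^0+\Xi$ with $G^0$ independent of $(M,\Xi)$. Part $(i)$ follows from the Cameron--Martin theorem and Lemma~\ref{le:equiv} with $X=M$.

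The examples in $(ii)$ lie in $\Hc_0$ by Proposition~\ref{prop:rkhs}, applied with $a=1$ and $\rho=0$. Integrating out $G^0$ in the likelihood gives
\[
\dd\Sm_d\propto\E\big[\exp(-\tfrac12\|f-\Xi\|_d^2)\,\big|\,M\big]\dd\Pm_M .
\]
Here, for $g\in\Hc_0$, with $\mathbf g:=(g(x(1))\ldots g(x(d)))$ and $\mathbf K^0:=(K^0(x(i),x(i')))_{i,i'\leq d}$,
\[
\|g\|_d^2:=\mathrm{Tr}\big(\mathbf g(\mathbf K^0+\tfrac12\mathbf{Id}_d)^{-1}\mathbf g^\top\big)
=\min_{h\in\Hc_0}\Big\{\|h\|_{\Hc_0}^2+2\sum_{i\leq d}\|(g-h)(x(i))\|^2\Big\},
\]
by the usual formula for kernel ridge regression. This quantity increases with $d$ and is at most $\|g\|^2_{\Hc_0}$. The minimizers are bounded, so they have a weak limit point $h$, which satisfies $\sum_{i\geq1}\|(g-h)(x(i))\|^2<\infty$. Density and continuity force $h=g$, and lower semicontinuity of the norm gives $\|g\|_d\uparrow\|g\|_{\Hc_0}$. By bounded convergence the unnormalized densities converge in $L^1(\Pm_M)$ to the stated one, which is a.s.\ positive.
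\end{proof}

\begin{proof}[Proof of Lemma \ref{le:equiv}]
By Fubini's theorem the law of $(X,G|_U)$ is equivalent to $\Pm_X\otimes P^*$. This gives the first claim, and shows that this law is equivalent to the product of its marginals. Adjoining the independent errors and passing to $(X,Y)$, we see that $\Pm_{(X,Y)}$ has a density $D>0$ with respect to $\Pm_X\otimes\Pm_Y$. Under this product measure, let $D_d$ be the conditional mean of $D$ given $(X,y(1),\ldots,y(d))$. Then $D_d\to D$ almost everywhere. The functions $D_d(\cdot,Y)$ and $D(\cdot,Y)$ are the densities of $(\Sm_d)_X$ and $(\Sm_\infty)_X$ with respect to $\Pm_X$, so Scheff\'e's lemma applies.
\end{proof}

\section{Recovery of the features}\label{sec:div}

In both proofs it suffices to consider one coordinate of the output, so we take $n_2=1$.

\begin{proof}[Proof of Proposition \ref{prop:cont}]
We first bound the tail of $M$. Almost surely $\|w_j\|^2\leq C\log j$ for large $j$. So, for a suitable constant $C_1$ and all large $R$, the inequality $\|w_j\|>C_1R$ implies $j\geq3e^{R^2}$. By \eqref{eq:expmom} and \eqref{eq:resid}, there is a.s.\ an $R_0\geq1$, depending on $M$, such that
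\begin{equation}\label{eq:tailM}
M(\|w\|>C_1R)\leq\min\{e^{-R^2},2\Vc(e^{R^2})\}\leq2e^{-\Lambda(R)/2},\qquad R\geq R_0 .
\end{equation}

Fix $x_0\in U$ and a unit vector $v$, and let $g(s):=\partial_s^2G(x_0+sv)$. Put
\[
g_\theta(s):=r^2\sigma''(rs+w^\top x_0+b),\qquad r:=w^\top v .
\]
Then $\|g_\theta\|_{L^2}^2=C|r|^3$. So, given $M$, $g$ is a centered Gaussian element of $L^2(\R)$ with covariance operator $C_W\int g_\theta\otimes g_\theta\,M(\dd\theta)$. Since $|\widehat g_\theta(\xi)|=|r|\,|\widehat{\sigma''}(\xi/r)|$, assumption \eqref{eq:A2} gives, for $t,R\geq1$,
\begin{align*}
\E\Big[\int_{|\xi|>t}|\widehat g|^2\dd\xi\,\Big|\,M\Big]
&\leq C\int\|w\|^3e^{-(t/\|w\|)^q/A}M(\dd\theta)\\
&\leq Ce^{-(t/(C_1R))^q/A}+C\,M(\|w\|>C_1R)^{1/2}.
\end{align*}
The last step uses the Cauchy--Schwarz inequality and \eqref{eq:expmom}, and the constants now depend on $M$. Choose $R:=2R_0\,t\,\omega(t)^{-1/q}\geq R_0$. Then $(t/R)^q=(2R_0)^{-q}\omega(t)<\omega(t)$, so $\Lambda(R)\geq\omega(t)$ by \eqref{eq:max}. In view of \eqref{eq:tailM}, the conditional mean above is at most $Ce^{-c\omega(t)}$.

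Because $\omega(k)\geq k^{2/3}$, the series $\sum_{k\geq1}e^{c\omega(k)/2}\int_{|\xi|>k}|\widehat g|^2\dd\xi$ has finite conditional mean. Hence a.s.\ $\int_{k<|\xi|\leq k+1}|\widehat g|\,\dd\xi\leq Ce^{-c\omega(k)/4}$ for all $k\geq1$, with a random $C$. Summing over $k\geq\lfloor t\rfloor$ and using $\omega(\lfloor t\rfloor)\geq2^{-q}\omega(t)$, we obtain
\[
\int_{|\xi|>t}|\widehat g|\,\dd\xi\leq Ce^{-c\omega(t)},\qquad t\geq1,
\]
with random $C,c>0$. The same bound holds for $\widetilde g(s):=\partial_s^2G'(x_0+sv)$.

Since $\int_1^\infty\omega(t)t^{-2}\dd t=\infty$, the Fourier transform of $g-\widetilde g$ is an integrable function satisfying \eqref{eq:LB}. As $g-\widetilde g$ vanishes near $0$, it vanishes identically. Thus $G-G'$ is affine on the line $x_0+\R v$, and so it is zero there. We conclude by taking a countable dense set of directions $v$.
\end{proof}

The next proof separates the large nodes from the Gaussian background by means of a fourth power. The idea is borrowed from the detection of jumps by power variations \cite{AJ}.

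\begin{proof}[Proof of Proposition \ref{prop:rec}]
For a smooth function $g$ on $\R^{n_0}$, with Laplacian $\Delta g$, set
\[
\Phi_\lambda(g):=\lambda^{1-n_0}\int_{\lambda<\|x\|<2\lambda}|\Delta g(x)|^4\dd x .
\]
Suppose that $g$ is a finite linear combination of functions $\phi_\theta$ with $w\neq0$. Then $\Delta g(x)=\sum_vh_v(v^\top x)$, where $v$ runs over finitely many pairwise non-parallel unit vectors and each profile $h_v$ is bounded and integrable. For $v\neq v'$, the integral of $|h_v(v^\top x)h_{v'}(v'^\top x)|$ over $\{\|x\|<2\lambda\}$ is $O(\lambda^{n_0-2})$. Expanding the fourth power, we get
\begin{equation}\label{eq:ridge}
\lim_{\lambda\to\infty}\Phi_\lambda(g)=c_0\sum_v\int_\R h_v^4 ,
\end{equation}
where $c_0>0$ is the volume of $\{z\in\R^{n_0-1}:1<\|z\|<2\}$. Here we use $n_0\geq2$.

Given $M^{\leq\eps}$, the variable $\Delta G^{\leq\eps}(x)$ is centered Gaussian with variance $C_W\int\psi_x\,\dd M^{\leq\eps}$, where $\psi_x(\theta):=\|w\|^4\sigma''(w^\top x+b)^2$. By Campbell's formula,
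\[
\E|\Delta G^{\leq\eps}(x)|^4=3C_W^2\Big[\Big(a+\int_{(0,\eps]}t\rho(\dd t)\Big)^2\Big(\int\psi_x\dd\mu\Big)^2+\int_{(0,\eps]}t^2\rho(\dd t)\int\psi_x^2\dd\mu\Big].
\]
Integrating first over the component of $w$ along $x$ shows that $\int\psi_x\dd\mu$ and $\int\psi_x^2\dd\mu$ are at most $C/\|x\|$. Therefore
\[
\limsup_{\lambda\to\infty}\E\,\Phi_\lambda(G^{\leq\eps})\leq C\int_{(0,\eps]}t^2\rho(\dd t),
\]
with $C$ independent of $\eps$.

Let $D_\eps:=\lim_\lambda\Phi_\lambda(G^{>\eps}-G'^{>\eps})$, which exists by \eqref{eq:ridge}. We have $G^{>\eps}-G'^{>\eps}=G'^{\leq\eps}-G^{\leq\eps}$, so Fatou's lemma gives $\E D_\eps\leq C\int_{(0,\eps]}t^2\rho(\dd t)$. This tends to $0$ with $\eps$, and hence $\liminf_kD_{1/k}=0$ a.s.

Fix $j$ with $T_j>0$. Almost surely, every line through the origin contains at most one $w_i$ and at most one $w'_i$. So the profile of $G^{>\eps}-G'^{>\eps}$ in the direction $v=w_j/\|w_j\|$ is the same for all small $\eps$. By \eqref{eq:ridge} it must be zero. As $N_j\neq0$, there is an $i$ with $T'_i>0$ such that $w_j=rv$, $w'_i=r'v$ and
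\[
\sqrt{T_j}N_j\,r^2\sigma''(rs+b_j)=\sqrt{T'_i}N'_i\,r'^2\sigma''(r's+b'_i)\quad\text{for all $s\in\R$}.
\]
Normalize the fourth powers of the two sides to be probability densities in $s$. Since $(\sigma'')^4$ is even, their means are $-b_j/r$ and $-b'_i/r'$. Their variances are the same finite positive multiple of $r^{-2}$ and $r'^{-2}$. Hence $\theta'_i=\pm\theta_j$. This proves $\At(M)\subset\At(M')$, and the reverse inclusion follows by symmetry.
\end{proof}

\section{The space generated by the small nodes}\label{sec:conv}

In this section $\Ic<\infty$. Rescaling $x$ replaces $\mu$ by another non-degenerate centered Gaussian law and leaves $\Ic$ unchanged, so we assume that $U$ lies in the unit ball. For an integer $R\geq1$, split $Q_R$ into cubes of side $1/\lceil e^{R^2}\rceil$, which we call cells.

\begin{lem}\label{le:mass}
There is a non-random $C_0\geq1$ such that, a.s., for all large integers $R$, every cell $D$ of $Q_R$ satisfies $M(D)\geq e^{-\Lambda(C_0R)}$.
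\end{lem}

We now fix two constants and a norm:
\[
\gamma:=\frac1{4e^3A},\qquad\kappa:=(2C_0)^q(2+A\gamma^{-q}),\qquad
\|\nu\|_*:=\sup_{\xi\in\R^{n_0}}|\check\nu(\xi)|\,e^{-\kappa\omega(\|\xi\|)} .
\]
Note that $\|\nu\|_*$ is finite for each $\nu$.

\begin{lem}\label{le:apriori}
If $\|\nu\|_*\leq1$, then the following bounds hold with constants independent of $\nu$.

\noindent$(a)$ $|\int(w^\top x)^k\nu(\dd x)|\leq C(e^3\|w\|)^k$ for all $w\in\R^{n_0}$ and $k\geq0$.

\noindent$(b)$ $|\partial_b^2F_\nu(w,b)|\leq C(1+|b|)^{-2}$ whenever $\|w\|\leq2\gamma|b|$.

\noindent$(c)$ For all $R\geq1$ and $n\geq1$,
\[
\sup_{Q_R}|F_\nu|\leq e^{C\Lambda(CR)},\qquad\sup_{Q_R}|F_\nu-P_nF_\nu|\leq e^{C\Lambda(CR)-cn/R}.
\]
\end{lem}

\begin{lem}\label{le:key}
Almost surely there is $C_M<\infty$ such that $\|\nu\|_*\leq C_M\|F_\nu\|_{L^2(M)}$ for all $\nu$.
\end{lem}

\subsection{Proof of Propositions \ref{prop:rkhs} and \ref{prop:weak}}

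\begin{proof}[Proof of Proposition \ref{prop:rkhs}]
By Lemma~\ref{le:key} and parts $(a)$ and $(c)$ of Lemma~\ref{le:apriori}, the supremum in \eqref{eq:dual} is finite for $g(x)=(w^\top x)^k$ and for $g=\phi_\theta$. The functions $(w^\top x)^k$ span the polynomials.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
We apply the lemmas with $a=1$ and $\rho=0$, so that $M=\mu$, $\Lambda(R)=R^2$ and $\Ic<\infty$. For $n:=\lceil CR^3\rceil$ with $C$ large, they give
\begin{equation}\label{eq:lowrank}
\sup_{Q_R}|F_\nu-P_nF_\nu|\leq\|F_\nu\|_{L^2(\mu)}\quad\text{for all $\nu$ and $R\geq1$}.
\end{equation}
Orthonormalize the functions $\theta\mapsto\phi_\theta(x(i))$, $i\geq1$, in $L^2(\mu)$, and call the result $f_1,f_2,\ldots$. By \eqref{eq:dual} and the density of the inputs, $\|\phi_\theta\|^2_{\Hc_\mu}=\sum_if_i(\theta)^2$.

Fix $k$ and let $\mathbf f:=(f_1,\ldots,f_k)^\top$. Applying \eqref{eq:lowrank} to $v^\top\mathbf f$ for all unit vectors $v\in\R^k$, we get $\|\mathbf f-P_n\mathbf f\|\leq1$ on $Q_R$. The polynomial map $P_n\mathbf f$ takes its values in a subspace of $\R^k$ of dimension at most $(n+1)^p$. Let $\pi$ be the orthogonal projection onto this subspace. Then $\|\mathbf f\|^2\leq\|\pi\mathbf f\|^2+1$ on $Q_R$, and $\int\|\pi\mathbf f\|^2\dd\mu=\mathrm{Tr}\,\pi$ by orthonormality. Letting $k\to\infty$, we obtain
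\[
\int_{Q_R}\|\phi_\theta\|^2_{\Hc_\mu}\mu(\dd\theta)\leq(n+1)^p+1\leq CR^{3p}.
\]
The integral in the proposition is thus at most $CtR^{3p}+Ce^{-cR^2}$. Take $R^2$ to be a large multiple of $\log(1/t)$.
\end{proof}

\subsection{Proof of Lemmas \ref{le:mass}, \ref{le:apriori} and \ref{le:key}}

\begin{proof}[Proof of Lemma \ref{le:mass}]
There is $C_2\geq1$ such that every cell $D$ of $Q_R$ has $\mu(D)\geq m_R:=e^{-C_2R^2}$. In particular there are at most $1/m_R$ cells. Let $J:=\lceil m_R^{-2}\rceil$ and $S_n(D):=\#\{j\leq n:\theta_j\in D\}$. By Chernoff's bound, the probability that $S_n(D)<nm_R/2$ for some cell $D$ and some $n\geq J$ is at most
\[
m_R^{-1}\sum_{n\geq J}e^{-nm_R/8}\leq Cm_R^{-2}e^{-1/(8m_R)} .
\]
This is summable in $R$, so a.s.\ the event fails for all large $R$. Since $T_n\downarrow0$, summation by parts then gives
\[
\sum_jT_j\mathbf 1_D(\theta_j)=\sum_n(T_n-T_{n+1})S_n(D)\geq\frac{m_R}2\sum_{n\geq J}n(T_n-T_{n+1})\geq\frac{m_R}2\sum_{j\geq J}T_j .
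\]
Adding $a\mu(D)$ and using \eqref{eq:resid}, we get $M(D)\geq\frac14m_R\Vc(2J)$. For large $R$ this is at least $e^{-\Lambda(C_0R)}$, with $C_0^2:=3C_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:apriori}]
We first bound $\check\nu$ at complex points. Let $\xi,\zeta\in\R^{n_0}$. Since $\nu$ is supported in the unit ball, $z\mapsto e^{\ii z\|\zeta\|}\check\nu(\xi+z\zeta)$ is bounded and holomorphic in the upper half-plane. The logarithm of its modulus at $z=\ii$ is therefore at most the Poisson integral of the boundary values. Using $\omega(s+t)\leq2^q(\omega(s)+\omega(t))$, we find
\[
\log|\check\nu(\xi+\ii\zeta)|\leq\|\zeta\|+2^q\kappa\,\omega(\|\xi\|)+\frac{2^q\kappa}\pi\int_\R\frac{\omega(|t|\,\|\zeta\|)}{1+t^2}\dd t .
\]
As a function of $y=\|\zeta\|>0$, the last integral is non-decreasing and equals $y\int\omega(|t|)(y^2+t^2)^{-1}\dd t$. Because $\Ic<\infty$, it is finite and $o(y)$ as $y\to\infty$. Hence
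\begin{equation}\label{eq:complex}
|\check\nu(\xi+\ii\zeta)|\leq C\exp\big(2^q\kappa\,\omega(\|\xi\|)+2\|\zeta\|\big)\leq Ce^{3\|\xi+\ii\zeta\|},
\end{equation}
where the second step uses $\omega(t)=o(t)$. The exponent $3$ does not depend on $\kappa$, which is why $\gamma$ could be fixed before $\kappa$.

$(a)$ For $\|w\|=1$ and $k\geq1$, apply Cauchy's inequality to $z\mapsto\check\nu(zw)$ on the circle $|z|=k$. The $k$-th moment is at most $Ck!\,k^{-k}e^{3k}\leq Ce^{3k}$. For $k=0$ use $|\check\nu(0)|\leq1$.

$(b)$ Expand $\sigma''(b+w^\top x)$ in its Taylor series at $b$. By \eqref{eq:A1}, $\sigma''$ is real-analytic and the radius of convergence is at least $(1+|b|)/A>\|w\|$. By \eqref{eq:A1} and $(a)$,
\[
|\partial_b^2F_\nu(w,b)|\leq\frac{CA}{(1+|b|)^2}\sum_{k\geq0}\Big(\frac{Ae^3\|w\|}{1+|b|}\Big)^k\leq\frac{2CA}{(1+|b|)^2}.
\]

$(c)$ By Fourier inversion,
\[
\sigma(z)=\sigma(0)+\sigma'(0)z+\frac1{2\pi}\int_\R\widehat{\sigma''}(\eta)\,\frac{1+\ii\eta z-e^{\ii\eta z}}{\eta^2}\,\dd\eta ,
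\]
and by \eqref{eq:A2} this formula extends $\sigma$ holomorphically to $|\mathrm{Im}\,z|<1/A$. Let $\tau:=1/(12A)$, and let $\theta=(w,b)$ satisfy $\mathrm{Re}\,\theta\in Q_{2R}$ and $\|\mathrm{Im}\,\theta\|<\tau$. Put $z=w^\top x+b$ and integrate against $\nu$. By $(a)$, the affine part contributes at most $CR$. The rest is $\frac1{2\pi}\int\widehat{\sigma''}(\eta)H(\eta)\dd\eta$, where
\[
H(\eta):=\eta^{-2}\Big(\int\big(1+\ii\eta(w^\top x+b)\big)\nu(\dd x)-e^{\ii\eta b}\check\nu(\eta w)\Big)
\]
is an entire function. By \eqref{eq:complex}, $|H|\leq e^{CR}$ on the unit circle, and hence on $[-1,1]$.

For real $\eta$ with $|\eta|\geq1$, \eqref{eq:complex} gives
\[
|H(\eta)|\leq CR+C\exp\big(3\tau|\eta|+2^q\kappa\,\omega(2\sqrt p\,R|\eta|)\big).
\]
Use \eqref{eq:max} with $C_3R$ in place of $R$, where $C_3\geq1$ is so large that $2^q\kappa(2\sqrt p/C_3)^q\leq1/(4A)$. The exponent is then at most $|\eta|^q/(2A)+2^q\kappa\Lambda(C_3R)$. By \eqref{eq:A2} and $\Lambda(R)\geq R^2$, we conclude that $|F_\nu(\theta)|\leq e^{C\Lambda(CR)}$ on the whole complex region. Both claims follow, the second by \eqref{eq:bern}.
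\end{proof}

\begin{proof}[Proof of Lemma \ref{le:key}]
Fix $M$ as in Lemma~\ref{le:mass}. Let $\|\nu\|_*=1$, and write $F:=F_\nu$ and $\beta:=\|F\|_{L^2(M)}$. We must bound $\beta$ from below, so we may assume $\beta\leq1$. No constant or threshold below depends on $\nu$.

{\it Step 1: from $L^2(M)$ to a uniform bound.} Let $R$ be a large integer, $n:=\lceil e^{R^2/3}\rceil$ and $P:=P_nF$. By Lemma~\ref{le:omega}, $\Lambda(CR)\leq e^{C\Ic R}$. So Lemma~\ref{le:apriori}$(c)$ gives $\sup_{Q_R}|F-P|\leq R^{-2}/3$. By Lemma~\ref{le:mass}, each cell contains a point where $|F|\leq\beta e^{\Lambda(C_0R)}$. By Markov's inequality for polynomials, the oscillation of $P$ on a cell is at most
\[
pn^2e^{-R^2}\sup_{Q_R}|P|\leq\tfrac12\sup_{Q_R}|P| .
\]
Thus $\sup_{Q_R}|P|\leq2(\beta e^{\Lambda(C_0R)}+R^{-2}/3)$, and
\begin{equation}\label{eq:sample}
\sup_{Q_R}|F|\leq2\beta e^{\Lambda(C_0R)}+R^{-2}.
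\end{equation}

{\it Step 2: from $F$ to $\check\nu$.} We take the Fourier transform in the bias, as in ridgelet analysis (see \cite{SII}):
\[
\widehat{\sigma''}(\eta)\,\check\nu(\eta w)=\int_\R\partial_b^2F(w,b)\,e^{-\ii\eta b}\,\dd b .
\]
Let $\|w\|\leq\gamma R$ and $\eta\geq A$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Split the integral by means of $\chi(b/R)$ and $1-\chi(b/R)$. After two integrations by parts, the first piece is at most $CR\eta^2\sup_{Q_R}|F|$. In the second piece $|b|\geq R/2$, so it is at most $C/R$ by Lemma~\ref{le:apriori}$(b)$. From \eqref{eq:sample} and the lower bound in \eqref{eq:A2},
\begin{equation}\label{eq:basic}
|\check\nu(\eta w)|\leq C\eta^2e^{A\eta^q}\big(\beta Re^{\Lambda(C_0R)}+R^{-1}\big).
\end{equation}

{\it Step 3: high frequencies.} Let $t:=\|\xi\|$ be large. Let $R$ be the largest integer with $\Lambda(C_0R)\leq(t/R)^q$, and put $s:=(t/R)^q$. Since $\Lambda$ is finite, $R\to\infty$ as $t\to\infty$, and $s\geq R^2$. By maximality, $\Lambda(C_0(R+1))>(t/(R+1))^q$. Taking $C_0(R+1)$ in the definition of $\omega$, we get $\omega(t)\geq(2C_0)^{-q}s$.

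Apply \eqref{eq:basic} with $w:=\gamma R\,\xi/t$ and $\eta:=s^{1/q}/\gamma$, so that $\eta w=\xi$. There is $t_0$ such that, for $t>t_0$,
\[
|\check\nu(\xi)|\leq Cs^3e^{(1+A\gamma^{-q})s}\leq\tfrac12e^{(2+A\gamma^{-q})s}\leq\tfrac12e^{\kappa\omega(t)} .
\]

{\it Step 4: low frequencies.} Since $\|\nu\|_*=1$, Step 3 shows that $|\check\nu(\xi)|\geq1$ for some $\xi$ with $\|\xi\|\leq t_0$. Apply \eqref{eq:basic} with $\eta:=A$ and $w:=\xi/A$. For all large integers $R$ this gives
\[
1\leq C\big(\beta Re^{\Lambda(C_0R)}+R^{-1}\big).
\]
Fixing such an $R$ with $C/R\leq1/2$, we obtain a positive lower bound on $\beta$ which does not depend on $\nu$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Activation functions}

For each function in the table below, $\sigma''$ is even or odd, and it is holomorphic and $O((1+|z|)^{-2})$ on $\{|\mathrm{Im}\,z|<(1+|\mathrm{Re}\,z|)/2\}$. Cauchy's inequality on discs of radius $(1+|z|)/4$ gives \eqref{eq:A1}. Condition \eqref{eq:A2} is read off from the Fourier transforms.
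\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{ll|l|c}
 &\sigma(z)&|\widehat{\sigma''}(\eta)|,\ \eta>0&q\\\hline
\text{tanh}&\tanh z&\pi\eta^2/\sinh(\pi\eta/2)&1\\
\text{logistic}&1/(1+e^{-z})&\pi\eta^2/\sinh(\pi\eta)&1\\
\text{softplus}&\log(1+e^z)&\pi\eta/\sinh(\pi\eta)&1\\
\text{SiLU}&z/(1+e^{-z})&\pi^2\eta^2\cosh(\pi\eta)/\sinh^2(\pi\eta)&1\\
\text{arctan}&\arctan z&\pi\eta e^{-\eta}&1\\
\text{erf}&\mathrm{erf}(z)&2\eta e^{-\eta^2/4}&2\\
\text{GELU}&z(1+\mathrm{erf}(z/\sqrt2))/2&(1+\eta^2)e^{-\eta^2/2}&2
\end{array}
\]
For erf and GELU the features are thus recovered whatever $(a,\rho)$ is. For the other five, $\Ic=\int_1^\infty R^{-2}\log\Lambda(R)\dd R$, and the substitution $u=e^{R^2}$ gives the test stated in the introduction. From now on $q=1$.

\subsection{The horseshoe model}

Model 2 of \cite{AFT} has $a=0$ and $\rho(\dd t)=t^{-3/2}\dd t$. Here $\bar\rho^{-1}(u)=4/u^2$, $\Vc(u)=4/u$ and $\Lambda(R)\leq2R^2$. So $\Ic<\infty$ and no feature is recovered. The same holds whenever $\bar\rho(t)\geq t^{-\alpha}$ near $0$ for some $\alpha>0$.

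If a constant $a/n_1>0$ is added to each horseshoe variance, Theorem~\ref{thm:gauss} applies. Each $G(x)$ then has infinite variance, yet the law of $G|_U$ is equivalent to a Gaussian law.

\subsection{The beta model and the threshold}

The example $V_{n_1,j}\sim\mathrm{Beta}(1/n_1,1/2)$ of \cite{LAJLYC} has $a=0$ and $\rho(\dd t)=t^{-1}(1-t)^{-1/2}\mathbf 1\{t<1\}\dd t$. Here $\bar\rho(t)=\log(1/t)+O(1)$ on $(0,1)$, so $\Vc(u)\leq Ce^{-u}$ and $\Ic=\infty$. All the features are recovered, although they form a dense subset of $\R^p$.

The transition lies between these two models. Suppose that $a=0$ and
\[
\bar\rho^{-1}(u)=\exp\big(-\exp((\log u)^\alpha)\big)\quad\text{for large $u$},
\]
with $0<\alpha<1$. Then $\log\Lambda(R)\sim R^{2\alpha}$, so the features are recovered if and only if $\alpha\geq1/2$.

\begin{thebibliography}{99}

\bibitem{AJ} Y. A\"it-Sahalia and J. Jacod. Testing for jumps in a discretely observed process. \emph{Ann. Statist.} 37 (2009).

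\bibitem{AFT} N. Apollonio, G. Franzina and G. L. Torrisi. Posterior Bayesian neural networks with dependent weights. arXiv:2507.22095.

\bibitem{BD} D. Blackwell and L. Dubins. Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33 (1962).

\bibitem{Bog} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Feff} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10 (1994).

\bibitem{HS} D. Holzm\"uller and M. D. Sch\"olpple. Beyond ReLU: how activations affect neural kernels and random wide networks. AISTATS 2026, arXiv:2506.22429.

\bibitem{Koosis} P. Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{LAJLYC} H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{J. Mach. Learn. Res.} 24 (2023), arXiv:2205.08187.

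\bibitem{LB} J. Lor\'ia and A. Bhadra. Deep kernel posterior learning under infinite variance prior weights. arXiv:2410.01284.

\bibitem{Neal} R. M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem{PTZ} K. Papagiannouli, D. Trevisan and G. P. Zitto. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.

\bibitem{Sib} R. V. Sibilev. A uniqueness theorem for Wolff--Denjoy series. \emph{Algebra i Analiz} 7 (1995).

\bibitem{SII} S. Sonoda, I. Ishikawa and M. Ikeda. Ghosts in neural networks: existence, structure and role of infinite-dimensional null space. arXiv:2106.04770.

\bibitem{Stein} M. L. Stein. \emph{Interpolation of Spatial Data}. Springer, 1999.

\bibitem{Suss} H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5 (1992).

\bibitem{VB} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727.

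\bibitem{Wolff} J. Wolff. Sur les s\'eries $\sum A_k/(z-\alpha_k)$. \emph{C. R. Acad. Sci. Paris} 173 (1921).

\end{thebibliography}

\end{document}
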